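# Kaplan–Meier in kernel geometry: a sharp von Mises calculus for causal survival embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal survival embeddings are built from Kaplan–Meier weights, which depend non-linearly on the data. We determine when this dependence is differentiable in the maximum mean discrepancy (MMD). Covariates may take values in any space. We assume a finite horizon that is reached with positive probability and a bounded density for earlier observed times. Our lower bounds also require events and censorings to overlap in time.

For a stationary time kernel with monotone spectral density $w$, the Kaplan–Meier map is Fréchet differentiable if and only if $\xi^2w(\xi)\to\infty$. The Laplace kernel gives only Hadamard differentiability, and the Gaussian kernel does not even give Hölder continuity. Over all bounded kernels, a regular modulus $\omega$ can bound the remainder if and only if $\int_0^1\delta\,d\delta/\omega(\delta)<\infty$.

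Kaplan–Meier integrals can be linearized under every sampling scheme that estimates each mean of a function bounded by one with root mean squared error $s$. The remainder has order $s^2\log(1/s)$, which is optimal. For weakly continuous functionals on compact spaces, we prove that such a scheme-free delta method is equivalent to MMD control of the remainder, with a kernel that may depend on the scale. As an application, we obtain a root-$n$ limit theorem for well-specified causal survival embeddings.

## 1 Introduction

Treatments with time-to-event endpoints are often compared using registries and other observational sources. Hazard ratios are hard to interpret causally (Hernán, 2010), which motivates comparing entire counterfactual distributions (Chernozhukov et al., 2013). Embedding these distributions in a reproducing kernel Hilbert space (RKHS) makes the comparison possible with complex covariates (Muandet et al., 2021).

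García-Meixide and Matabuena (2023) extended this programme to right-censored outcomes by inserting Kaplan–Meier weights into the empirical covariance operators. The weighted terms are no longer independent. To handle this, they studied the Hadamard differentiability of an RKHS-valued operator, and they noted how little is known about von Mises calculus in RKHS geometry. Their argument measures the output in an RKHS and the input in the supremum norm, with a real-valued covariate.

We ask what happens when the input is also measured in an RKHS. If two censored data distributions have close kernel mean embeddings, are their survival embeddings close, and is the difference approximately linear?

A positive answer is a deterministic inequality, so it applies to clustered, serially dependent, reweighted, compressed and synthetic data alike. A negative answer means that a small MMD does not certify that two data sets lead to similar survival estimates. Both answers occur, and we locate the boundary between them.

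### 1.1 Our results and contributions

Our statements about the Kaplan–Meier map require the bounded density and positivity conditions of Assumption 1. Necessity and optimality also require the overlap condition of Assumption 2.

- **Kernel geometry characterizes the scheme-free delta method.** For an upper semicontinuous remainder on a compact sample space, the delta method holds under all sampling schemes if and only if MMDs control the remainder. The kernel may depend on the scale. A single kernel suffices after an arbitrarily small loss in the exponent (Theorem 1).

- **One inequality covers all data sets.** We bound the Kaplan–Meier remainder at every probability measure, including those with atoms and ties. The constant does not depend on the covariate dimension (Theorem 2).

- **We classify the time kernels.** Among stationary kernels with monotone spectral density, we characterize those giving Fréchet and Hadamard differentiability. For doubling spectral densities we find the exact order of the remainder (Theorem 3).

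- **We find the limit of all kernels.** An integral test identifies the attainable remainders. The modulus $\delta^2\log^{1+\eta}(1/\delta)$ is attainable, and $\delta^2\log(1/\delta)$ is not (Theorem 4).

- **Linearization needs only second moments.** The remainder has optimal order $s^2\log(1/s)$ over all schemes of accuracy $s$ (Theorem 5). No Donsker property is assumed. This gives a central limit theorem under summable strong mixing coefficients (Corollary 1).

- **Well-specified causal survival embeddings converge at rate $n^{-1/2}$.** We identify the limit law (Corollary 2). The rate bound of García-Meixide and Matabuena (2023) is at best $n^{-1/4}$.

### 1.2 Other related work

Hadamard differentiability of the Kaplan–Meier map in the supremum norm is due to Gill (1989) and Gill and Johansen (1990). The closest precursor of our work is the programme of Dudley (1992, 1994) and Dudley and Norvaiša (1999). They obtain Fréchet derivatives and remainder orders for integral, product-integral and other operators by changing to $p$-variation norms. Those norms are not Hilbertian and do not come from kernel mean embeddings.

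For independent data, linear representations were obtained by Lo and Singh (1986), by Major and Rejtő (1988), and with covariates by Stute (1996). We claim no improvement of their rates in that case. Ying and Wei (1994) and Cai (1998) treat dependent data without covariates under conditions on mixing rates.

Fernández and Rivera (2020) and Cárcamo et al. (2020) study the MMD as a statistic. Luedtke and Chung (2024) study pathwise derivatives of Hilbert-valued parameters. In the present paper the MMD is the metric on the domain of the functional.

Several of our tools are classical. Lemma 1 is the little Grothendieck inequality (see Pisier, 2012), and Theorem 1 adapts the separation argument of Pietsch (1967). The proof of Theorem 2 uses the majorant principle for exponential sums (Montgomery, 1994) and the Rademacher–Menshov dyadic decomposition. Its logarithm is that of triangular truncation (Kwapień and Pełczyński, 1970). Our lower bounds use the rapidly rotating paths familiar from rough path theory (Lyons, 1998).

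### 1.3 Organisation of the paper

Sections 2 and 3 introduce sampling schemes, the Kaplan–Meier map and its embeddings. Section 4 proves the general equivalence. Section 5 develops the calculus for censored data, and Section 6 gives its statistical consequences. Section 7 discusses limitations. Auxiliary proofs are in the Appendix.

## 2 Preliminaries

A *kernel* on a measurable space $\mathcal Z$ means $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$, where $\Phi$ is a bounded measurable map into a real separable Hilbert space. It is *normalized* if $\|\Phi\|\le1$. For a signed measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|\mu\|_k=\|\int\Phi\,d\mu\|$. The population law is $P$, and $Q$ ranges over all probability measures on $\mathcal Z$.

**Definition 1.** A *design* is a random probability measure $\mathbb Q$. Its accuracy $\sigma(\mathbb Q)$ is given by
$$\sigma(\mathbb Q)^2=\sup_{|f|\le1}\mathbb E(\mathbb Qf-Pf)^2,$$
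where $f$ is measurable.

The supremum is outside the expectation, so this is a weak requirement. For the empirical measure of $n$ observations with law $P$, the quantity $n\sigma^2$ is at most:

- $1$ under pairwise independence;
- $c$ for independent clusters of size at most $c$;
- $1+8\sum_{i\ge1}\alpha(i)$ for a stationary sequence with strong mixing coefficients $\alpha(i)$.

**Lemma 1.** *For every normalized kernel, $\mathbb E\|\mathbb Q-P\|_k^2\le(\pi/2)\,\sigma(\mathbb Q)^2$.*

*Proof.* See Appendix.

Outside Section 4, $\mathcal Z$ is the set of censored observations $O=(Y,\Delta,X)$. Time is scaled so that follow-up ends at $1$. The observed time is $Y\in[0,1]$, and $X$ belongs to an arbitrary measurable space $\mathcal X$. The status is

- $\Delta=0$ if the subject is censored at $Y$;
- $\Delta=1$ if the event occurs at $Y$;
- $\Delta=2$ if the subject completes follow-up without an event, in which case $Y=1$.

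## 3 Population elements

### 3.1 The Kaplan–Meier map

Put $Q_j(dt)=Q(Y\in dt,\Delta=j)$ and $r_Q(t)=1-(Q_0+Q_1)([0,t])$. As long as $r_Q(t)>0$, the reciprocal of the reverse Kaplan–Meier curve is the solution of
$$W_Q(t)=1+\int_{[0,t]}\frac{W_Q(u-)}{r_Q(u)}\,Q_0(du),\qquad W_Q(0-)=1.$$
The *Kaplan–Meier map* sends $Q$ to the measure $F_Q$ on $[0,1]\times\mathcal X$ defined by
$$F_Q\phi=\int_{\Delta=1}W_Q(Y-)\phi(Y,X)\,dQ+\int_{\Delta=2}W_Q(1)\phi(1,X)\,dQ.$$
For an empirical measure, this is the Kaplan–Meier integral of Stute (1993), with events preceding censorings at ties. The product rule shows that $S_Q=W_Qr_Q$ satisfies
$$dS_Q(t)=-W_Q(t-)\,Q_1(dt).\tag{1}$$
Hence $S_Q\le1$ and $F_Q$ has mass at most one. Its mass is one when $Q(\Delta=2)>0$.

Under Stute's conditions for the truncated survival time, $F_P$ is the law of $(T\wedge1,X)$. This holds in particular if censoring is independent of $(T,X)$. We use this identification only in Corollary 2.

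### 3.2 Kernel embeddings

Let $\chi:\mathcal X\to\mathcal K$ be the feature map of a covariate kernel. We suppose that some unit vector $e\in\mathcal K$ satisfies $\langle e,\chi(x)\rangle=1$ for all $x$. Adding $1$ to any kernel achieves this.

**The output.** For $b$ in the Sobolev space $H^1([0,1];\mathcal K)$, let $\phi_b(t,x)=\langle b(t),\chi(x)\rangle$ and
$$\|F\|_*=\sup_{\|b\|_{H^1}\le1}|F\phi_b|.$$
This embeds $F$ in the Hilbert space $\mathcal W$ dual to $H^1([0,1];\mathcal K)$. The norm is equivalent to the MMD for the product of the Laplace time kernel and the covariate kernel. Up to constants, it dominates the corresponding Gaussian MMD and the $L^2$ distance between distribution functions.

**The input.** Call $w:\mathbb R\to(0,\infty)$ *admissible* if it is even, continuous, integrable and non-increasing on $[0,\infty)$. Define
$$k_w(O,O')=1\{\Delta=\Delta'\}\,\langle\chi(X),\chi(X')\rangle\int e^{\mathrm i\xi(Y-Y')}w(\xi)\,d\xi.$$
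For a signed measure $\mu$, define $\mathcal K$-valued measures and their periodogram by
$$\boldsymbol\mu_j(dt)=\int_{Y\in dt,\ \Delta=j}\chi(X)\,d\mu,\qquad I_\mu(\xi)=\sum_{j=0}^2\|\widehat{\boldsymbol\mu}_j(\xi)\|^2,$$
where $\widehat{\boldsymbol\mu}_j(\xi)=\int e^{\mathrm i\xi t}\boldsymbol\mu_j(dt)$. The squared MMD of $k_w$ is $\|\mu\|_w^2=\int I_\mu w$. We write $\mu_j=\langle e,\boldsymbol\mu_j\rangle$.

## 4 Empirical estimates and kernel geometry

In this section $\mathcal Z$ is a compact metric space, and probability measures carry the weak topology. Let $R\ge0$ be an upper semicontinuous function of $Q$ with $R(P)=0$. The main example is
$$R(Q)=\Big\|\Psi(Q)-\Psi(P)-\int\psi\,d(Q-P)\Big\|$$
for a weakly continuous Hilbert-valued functional $\Psi$ with a continuous influence function $\psi$.

**Theorem 1** (Equivalence). *For $r\ge1$, the following are equivalent.*

*(a) $R(\mathbb Q_n)=o_p(s_n^r)$ for all designs and positive numbers $s_n$ with $\sigma(\mathbb Q_n)\le s_n\to0$.*

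*(b) There are continuous normalized kernels $k_\delta$ such that, as $\delta\to0$,*
$$\sup\{R(Q):\|Q-P\|_{k_\delta}\le\delta\}=o(\delta^r).$$

*If they hold, there is a single continuous kernel $k$ such that $R(Q)\le C_{r'}\|Q-P\|_k^{r'}$ for all $Q$ and all $0<r'<r$.*

*Proof.* For $\rho>0$, let $\mathcal A_\rho$ be the compact set $\{R\ge\rho\}$. Define
$$\sigma_*(\rho)=\inf\{\sigma(\mathbb Q):\mathbb Q\in\mathcal A_\rho\text{ a.s.}\},\qquad \delta_*(\rho)=\sup_k\inf_{Q\in\mathcal A_\rho}\|Q-P\|_k,$$
where $k$ is continuous and normalized. Both are infinite when $\mathcal A_\rho$ is empty. We claim that
$$\sigma_*(\rho)\le\delta_*(\rho)\le\sqrt{\pi/2}\,\sigma_*(\rho).\tag{2}$$

Lemma 1 gives the second inequality. For the first, take $0<c<\sigma_*(\rho)$. Let $\mathcal U\subset C(\mathcal A_\rho)$ be the convex hull of the functions $Q\mapsto(Qf-Pf)^2$, with $f$ continuous and $|f|\le1$. Each element of $\mathcal U$ is the squared MMD of a continuous normalized kernel.

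Suppose that $\mathcal U$ misses the open convex set $\{u:\min u>c^2\}$. A separating functional is positive, because that set is closed under adding non-negative functions. After normalization it is the law of a design $\mathbb Q\in\mathcal A_\rho$ with $\mathbb E(\mathbb Qf-Pf)^2\le c^2$ for all continuous $|f|\le1$. Approximation in $L^1(P+\mathbb E\mathbb Q)$ extends this to measurable $f$. This contradicts the choice of $c$ and proves (2).

Next, (a) is equivalent to $\sigma_*(\rho)/\rho^{1/r}\to\infty$ as $\rho\to0$. If the ratio stays bounded along a sequence, nearly minimizing designs violate (a). Conversely, suppose that $\Pr\{R(\mathbb Q_n)\ge\eta s_n^r\}\ge\eta$ along a subsequence. Conditioning on that event gives $\sigma_*(\eta s_n^r)\le s_n/\sqrt\eta$, so the ratio does not diverge.

Similarly, (b) is equivalent to $\delta_*(\rho)/\rho^{1/r}\to\infty$. Indeed, $\delta_*(\rho)>\delta$ provides a kernel with $R<\rho$ on its closed $\delta$-ball, and the existence of such a kernel implies $\delta_*(\rho)\ge\delta$. The equivalence of (a) and (b) now follows from (2).

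Finally, for all $l\ge l_0$ choose a continuous normalized $k_l$ with $\|Q-P\|_{k_l}\ge2^{-l/r}$ on $\mathcal A_{2^{-l}}$. Put $k=\sum_{l\ge l_0}l^{-2}k_l$. Then $R(Q)\ge2^{-l}$ implies $\|Q-P\|_k\ge2^{-l/r}/l$. Since $R$ is bounded, the last assertion follows. ∎

Adding $\langle\psi(z),\psi(z')\rangle$ to $k$ makes the linear term bounded. Thus (a) with any $r>1$ forces Fréchet differentiability in a single MMD. In the other direction, $R\le C\|Q-P\|_k^r$ implies $R(\mathbb Q_n)=O_p(s_n^r)$ by Lemma 1.

**Remark.** These properties can fail even for a V-statistic with a continuous kernel. Let $P$ be Haar measure on $\prod_{d\ge1}\mathbb F_2^{2d}$, let $q_d(x,y)=x\cdot y$ on $\mathbb F_2^d\times\mathbb F_2^d$, and put
$$\Psi(Q)=\iint\sum_d d^{-2}(-1)^{q_d(z_d-z_d')}\,dQ(z)\,dQ(z').$$
Its influence function at $P$ is zero.

Choose $V$ uniformly among the $d$-dimensional subspaces on which $q_d$ vanishes. Let $\mathbb Q$ be uniform on a uniformly random coset of $V$ in coordinate $d$, and Haar in the other coordinates. The space $V$ is its own annihilator for the polar form of $q_d$. By Witt's theorem, each of the $(2^d-1)(2^{d-1}+1)$ non-zero zeros of $q_d$ lies in $V$ with the same probability. Parseval's identity therefore gives $\sigma(\mathbb Q)^2\le2^{1-d}$. However, $R(\mathbb Q)=d^{-2}(1-2^{-d})$.

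## 5 Differentiability of the Kaplan–Meier map

We return to censored observations. The Kaplan–Meier map is discontinuous at some laws with ties, and $\mathcal X$ need not be compact. We therefore treat it directly, without using Theorem 1.

### 5.1 Assumptions

Fix $M\ge1$.

1. We have $\|\chi\|\le M$ and $P(\Delta=2)\ge1/M$, and $P_0+P_1$ has a Lebesgue density bounded by $M$.

2. There are an open interval $J\subset(0,1)$ and probability measures $\pi_0,\pi_1$ on $\mathcal X$ such that
$$P(Y\in dt,\Delta=j,X\in dx)\ge M^{-1}\,dt\,\pi_j(dx),\qquad t\in J,\quad j=0,1.$$

The first assumption requires no smoothness of any density. The second says that events and censorings occur together on some interval, and it is used only for lower bounds. Nothing is assumed about $Q$.

### 5.2 The remainder

Suppose Assumption 1 holds. For bounded $\phi$, define its conditional mean among survivors,
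$$m(t)=\frac1{S_P(t)}\int_{\{\Delta=1,\,Y>t\}\cup\{\Delta=2\}}W_P(Y)\phi(Y,X)\,dP.$$
The functions $W_P$, $r_P$ and $m$ are Lipschitz, and $m(0)=F_P\phi$. The usual influence function is
$$\psi_\phi(O)=1\{\Delta\ne0\}W_P(Y)\{\phi(Y,X)-m(Y)\}+\int_0^YW_P\,dm.$$
Put $(\dot F\mu)\phi=\mu\psi_\phi$ and $R_\phi(Q)=F_Q\phi-F_P\phi-(Q-P)\psi_\phi$. We study
$$R(Q)=\sup_{\|b\|_{H^1}\le1}|R_{\phi_b}(Q)|,\qquad \bar R(Q)=\sup_{0\le u\le1}\ \sup_{\|b\|_{H^1}\le1}|R_{\phi_b1\{t\le u\}}(Q)|.$$
The first is the remainder in $\mathcal W$. The second also controls the survival curve uniformly in time.

**Definition 2.** Both notions of differentiability at $P$ for a kernel $k$ require $\|\dot F(Q-P)\|_*\le C\|Q-P\|_k$. *Fréchet* differentiability also requires $R(Q)=o(\|Q-P\|_k)$. *Hadamard* differentiability also requires $R(Q_n)=o(t_n)$ whenever $t_n\downarrow0$ and the embeddings of $(Q_n-P)/t_n$ converge.

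No other derivative is possible, since $\dot F$ is the derivative along line segments. The next identity is a form of Duhamel's equation.

**Lemma 2.** *Let $Q(\Delta=2)>0$. Put $\mu=Q-P$, $Z=W_Q-W_P$, $H=r_P-r_Q$ and*
$$N_\phi(dt)=\int_{Y\in dt,\ \Delta=1}\{\phi(Y,X)-m(Y)\}\,d\mu.$$
*Then*
$$R_\phi(Q)=\int Z(t-)\,N_\phi(dt)-\int_0^1ZH\,dm+Z(1)\int_{\Delta=2}\{\phi-m(1)\}\,d\mu.\tag{3}$$

*Proof.* See Appendix.

**Theorem 2** (Remainder inequality). *Under Assumption 1, there is a constant $C$ depending only on $M$ such that, for every probability measure $Q$ and every $K\ge1$,*
$$R(Q)\le C\mathcal E,\qquad \bar R(Q)\le C(1+\log K)\,\mathcal E,$$
*where*
$$\mathcal E=\frac1K+\int_{-K}^K\frac{I_{Q-P}(\xi)}{1+|\xi|}\,d\xi.$$

*Proof.* All constants in this proof depend only on $M$. Put $\mu=Q-P$.

The measure $\boldsymbol\mu_2$ is a point mass, so $\|\boldsymbol\mu_2\{1\}\|^2\le\mathcal E$. If $Q(\Delta=2)<1/(2M)$, then $\mathcal E\ge(2M)^{-2}$, and the result holds because the remainders are bounded. We may therefore assume $Q(\Delta=2)\ge1/(2M)$. This gives $r_Q\ge1/(2M)$ and $W_Q\le2M$.

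Since $dH=\mu_0+\mu_1$, the positive measure
$$\nu=P_0+P_1+Q_0+Q_1=2(P_0+P_1)+dH\tag{4}$$
satisfies $|\boldsymbol\mu_j|\le M\nu$ for $j=0,1$.

Let $L=\lfloor\log_2K\rfloor$. For a real or Hilbert-valued measure $N$ supported on $[0,1]$, put
$$D_h(N)^2=\frac1h\int_{\mathbb R}\|N((v,v+h])\|^2\,dv,\qquad [N]^2=\sum_{l=0}^LD_{2^{-l}}(N)^2.$$
Call $N$ *tame* if $|N|\le C\nu$ and $[N]^2\le C\mathcal E$. We show that $dZ$ and $N_\phi$ are tame, and that iterated integrals of tame measures are $O(\mathcal E)$.

**Step 1: positivity controls high frequencies.** We prove that, for $j=0,1$,
$$[\boldsymbol\mu_j]^2+\sup_{0<h\le1}D_h(\boldsymbol\mu_j)^2+D_{2^{-L}}(\nu)^2\le C\mathcal E.\tag{5}$$

The function $\Lambda(\xi)=(1-|\xi|/K)_+$ has a non-negative Fourier transform. For every $\xi_0$, expanding the square gives
$$\int\Lambda(\xi-\xi_0)\|\widehat{\boldsymbol\mu}_j(\xi)\|^2d\xi\le M^2\iint\widehat\Lambda(t-u)\,d\nu(t)\,d\nu(u)=M^2\int\Lambda|\widehat\nu|^2.$$
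By (4) and Plancherel's theorem for the bounded density of $P_0+P_1$, the right side is at most $C+CK\mathcal E\le CK\mathcal E$. Thus the integral of $\|\widehat{\boldsymbol\mu}_j\|^2$ over any interval of length $K$ is at most $CK\mathcal E$.

Plancherel's theorem also gives
$$D_h(\boldsymbol\mu_j)^2\le\int\|\widehat{\boldsymbol\mu}_j(\xi)\|^2\,\tau_h(\xi)\,d\xi,\qquad \tau_h(\xi)=\min\{h,4/(h\xi^2)\}.$$
Both $\sum_{l\ge0}\tau_{2^{-l}}(\xi)$ and $\sup_{h\le1}\tau_h(\xi)$ are at most $C/(1+|\xi|)$. This handles $|\xi|\le K$. The remaining frequencies contribute at most
$$CK\mathcal E\sum_{p\ge1}\tau_h(pK)\le C\mathcal E\min\{1,1/(hK)\}.$$
The sum of this bound over $h=1,1/2,\dots,2^{-L}$ is $O(\mathcal E)$. Finally, (4) gives $D_h(\nu)^2\le Ch+CD_h(dH)^2$, and $2^{-L}<2/K$. This proves (5). In particular, $dH$ is tame.

**Step 2: iterated integrals.** Let $N_1,N_2$ be real measures with $|N_1|,|N_2|\le C\nu$. We claim that
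$$\Big|\int N_1([0,t))\,N_2(dt)\Big|\le[N_1][N_2]+C\mathcal E,\tag{6}$$
and that the same holds with $[0,t]$ in place of $[0,t)$.

Take $\theta$ uniform on $(0,1)$. Let $\mathcal D_l$ be the partition of $(-\theta,2-\theta]$ into half-open intervals of length $2^{-l}$. A pair $u<t$ either lies in one interval of $\mathcal D_L$, or is separated into sibling intervals at exactly one level $l\le L$. The left side of (6) is therefore at most
$$\sum_{l=0}^L\Big(\sum_{I\in\mathcal D_l}N_1(I)^2\Big)^{1/2}\Big(\sum_{I\in\mathcal D_l}N_2(I)^2\Big)^{1/2}+C\sum_{I\in\mathcal D_L}\nu(I)^2.$$
The last sum also covers pairs with $u=t$. Since $\mathbb E_\theta\sum_{I\in\mathcal D_l}N(I)^2=D_{2^{-l}}(N)^2$, the Cauchy–Schwarz inequality and (5) prove (6).

Now let $N$ be real and tame, and put $A(t)=N([0,t])$. Then
$$A(1)^2+\int_0^1A^2\,dt+\int\{A(t)^2+A(t-)^2\}\,d\nu\le C\mathcal E.\tag{7}$$
The first two terms are controlled by the identity
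$$D_1(N)^2=\int_0^1\big[A(t)^2+\{A(1)-A(t)\}^2\big]dt.$$
For the third, $|A|\le C$ implies that $d(A^2)$ is tame. Use (4), the density bound, and (6) with $N_1=d(A^2)$ and $N_2=dH$.

We also have
$$\sup_tA(t)^2\le C(L+1)\mathcal E.\tag{8}$$
Indeed, $(-\theta,t]$ consists of at most one interval from each $\mathcal D_l$ and part of one interval of $\mathcal D_L$. Averaging over $\theta$ gives $|A(t)|\le\sum_lD_{2^{-l}}(N)+CD_{2^{-L}}(\nu)$.

**Step 3: multipliers.** If $\|b\|_{H^1}\le C$, then $N(dt)=\langle b(t),\boldsymbol\mu_j(dt)\rangle$ is tame for $j=0,1$.

To see this, extend $b$ continuously by constants outside $[0,1]$. Integration by parts gives
$$N((v,v+h])=\langle b(v+h),\boldsymbol\mu_j((v,v+h])\rangle-\int_0^h\langle b'(v+y),\boldsymbol\mu_j((v,v+y])\rangle\,dy.$$
By Cauchy–Schwarz and (5),
$$D_h(N)^2\le CD_h(\boldsymbol\mu_j)^2+\frac Ch\int_0^hyD_y(\boldsymbol\mu_j)^2\,dy\le CD_h(\boldsymbol\mu_j)^2+Ch\mathcal E.$$
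Summing over dyadic $h$ proves the claim.

**Step 4: the weights.** Put $a=W_P/r_P$, which is Lipschitz. The equations defining $W_Q$ and $W_P$ give
$$dZ=dU+\zeta\,dQ_0,\qquad U(t)=\int_{[0,t]}a\,d\mu_0,\qquad \zeta(t)=\frac{W_Q(t-)}{r_Q(t)}-a(t).\tag{9}$$
Step 3 shows that $dU$ is tame. The function $\zeta$ is bounded, and $|\zeta(t)|\le C\{|Z(t-)|+|H(t)|\}$. With $B(t)=\int_{[0,t]}|\zeta|\,dQ_0$, it follows that
$$|\zeta(t)|\le C\{|U(t-)|+|H(t)|+B(t-)\}.$$
Gronwall's inequality for Stieltjes integrals yields
$$|\zeta(t)|\le C\{|U(t-)|+|H(t)|\}+C\int\{|U(u-)|+|H(u)|\}\,Q_0(du).\tag{10}$$
By (7), $\int\zeta^2d\nu\le C\mathcal E$.

Let $I$ be an interval of length $h$. If $|dH(I)|\ge h$, then (4) gives $\nu(I)\le C|dH(I)|$. Otherwise it gives $\nu(I)\le Ch$. Using boundedness of $\zeta$ in the first case and Cauchy–Schwarz in the second,
$$\Big(\int_I\zeta\,dQ_0\Big)^2\le C\,|dH(I)|^2+Ch\int_I\zeta^2d\nu.$$
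Hence $D_h(\zeta\,Q_0)^2\le CD_h(dH)^2+Ch\mathcal E$. It follows that $dZ$ is tame.

**Step 5: conclusion.** For $\phi=\phi_b$, the measure $N_\phi=\langle b-me,\boldsymbol\mu_1\rangle$ is tame by Step 3. The first term of (3) is then $O(\mathcal E)$ by (6). The other two are $O(\mathcal E)$ by (7), the Lipschitz bound on $m$, and $\|\boldsymbol\mu_2\{1\}\|^2\le\mathcal E$.

For $\phi=\phi_b1\{t\le u\}$, the function $m$ is still uniformly Lipschitz. Now $N_\phi=1_{[0,u]}N-m\mu_1$, where $N=\langle b,\boldsymbol\mu_1\rangle$. The intervals $(v,v+h]$ containing $u$ correspond to a set of $v$ of length $h$. By (8),
$$D_h(1_{[0,u]}N)^2\le D_h(N)^2+C(L+1)\mathcal E.$$
Thus $[N_\phi]\le C(L+1)\sqrt{\mathcal E}$, and the same argument bounds $\bar R$. ∎

### 5.3 Which kernels give a derivative

Our lower bounds come from making events and censorings oscillate a quarter period apart. Under Assumption 2, fix a non-zero $\beta\in C_c^\infty(J)$ with $|\beta|+|\beta'|\le1/M$. For $\xi\ge1$, put
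$$u_0(t)=\frac{\beta(t)\sin\xi t}{\xi},\qquad u_1(t)=\frac{\beta(t)\cos\xi t}{\xi}.$$
Let $\mu^\xi$ equal $u_j'(t)\,dt\,\pi_j(dx)$ on $\{\Delta=j\}$ for $j=0,1$, and zero on $\{\Delta=2\}$. Then $P+\epsilon\mu^\xi$ is a probability measure for $0\le\epsilon\le1$.

**Lemma 3.** *Under Assumptions 1 and 2, there are positive constants $c,C,\xi_0$ with the following properties.*

*(a) For $\xi\ge\xi_0$ and $0\le\epsilon\le1$, $R(P+\epsilon\mu^\xi)\ge c\epsilon^2/\xi$. The restricted mean survival times under $F_{P+\mu^\xi}$ and $F_P$ differ by at least $c/\xi$.*

*(b) For admissible $w$ and every $q>0$, $\|\mu^\xi\|_w^2\le Cw(\xi/2)+C_{q,w}\xi^{-q}$.*

*(c) For every kernel $k$ on $\mathcal Z$, $\sum_{p=1}^\infty\|\mu^p\|_k^2\le C\sup_zk(z,z)$.*

*Proof.* See Appendix.

**Theorem 3** (Stationary time kernels). *Let Assumptions 1 and 2 hold, let $w$ be admissible, and define*
$$\omega_w(\delta)=\sup_{\xi\ge1}\frac1\xi\min\Big\{1,\frac{\delta^2}{w(\xi)}\Big\}.$$

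*(a) For all $\delta>0$,*
$$\sup\{R(Q):\|Q-P\|_w\le\delta\}\le C\omega_w(\delta).$$
*If $\inf_\xi w(2\xi)/w(\xi)>0$, the supremum is also at least $c\,\omega_w(\delta)$.*

*(b) The Kaplan–Meier map is Fréchet differentiable at $P$ for $k_w$ if and only if $\xi^2w(\xi)\to\infty$ as $\xi\to\infty$.*

*(c) It is Hadamard differentiable at $P$ for $k_w$ if and only if $\liminf_{\xi\to\infty}\xi^2w(\xi)>0$.*

*The upper bound and the sufficiency statements need only Assumption 1.*

*Proof.* (a) If $\delta^2\ge w(1)$, then $\omega_w(\delta)=1$ and the upper bound follows from boundedness of $R$. Otherwise choose $K\ge1$ with $w(K)=\delta^2$. In Theorem 2,
$$\mathcal E\le\frac1K+\sup_{|\xi|\le K}\frac{\delta^2}{(1+|\xi|)w(\xi)}\le2\omega_w(\delta).$$

A doubling $w$ is bounded below by a negative power of $\xi$. Lemma 3(b) then gives $\|\mu^\xi\|_w^2\le Cw(\xi)$. For $\xi\ge\xi_0$, apply Lemma 3(a) with $\epsilon^2=\min\{1,\delta^2/(Cw(\xi))\}$. The terms of $\omega_w$ with $\xi<\xi_0$ are at most $\xi_0$ times the term at $\xi_0$. This proves the lower bound.

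*Sufficiency in (b) and (c).* In both cases $w(\xi)\ge c/(1+\xi^2)$. For $\|b\|_{H^1}\le1$, the function $\psi_{\phi_b}$ has the form $\langle b_j(Y),\chi(X)\rangle$ on $\{\Delta=j\}$, with $\|b_j\|_{H^1}\le C$. Extend each $b_j$ to $H^1(\mathbb R;\mathcal K)$. Parseval's identity gives
$$\|\dot F\mu\|_*^2\le C\int\frac{I_\mu(\xi)}{1+\xi^2}\,d\xi\le C\|\mu\|_w^2.$$

The terms defining $\omega_w(\delta)$ are $O(\delta^2)$ on bounded sets of $\xi$, and they are always at most $\delta/(\xi\sqrt{w(\xi)})$. Hence $\xi^2w(\xi)\to\infty$ implies $\omega_w(\delta)=o(\delta)$.

For (c), suppose that the embeddings of $(Q_n-P)/t_n$ converge. Their Fourier transforms then converge in $L^2(w)$. Given $\eta>0$, there is $K_0\ge1$ such that, for all $n$,
$$\int_{|\xi|>K_0}I_{Q_n-P}\,w\le\eta^2t_n^2.$$
With $K=1/(\eta t_n)$, we obtain
$$\mathcal E\le\eta t_n+O(K_0t_n^2)+CK\eta^2t_n^2\le C\eta t_n+o(t_n).$$
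Since $\eta$ is arbitrary, $R(Q_n)=o(t_n)$.

*Necessity.* If $\liminf\xi^2w(\xi)<\infty$, Lemma 3 gives a sequence $\xi\to\infty$ with $\|\mu^\xi\|_w=O(1/\xi)$ and $R(P+\mu^\xi)\ge c/\xi$. This excludes Fréchet differentiability. If the lower limit is zero, we can arrange $\xi\|\mu^\xi\|_w\to0$. Taking $t_n=1/\xi$ excludes Hadamard differentiability. ∎

The table lists the standard families. Its last row follows from Lemma 3(a) and (b).

| Time kernel | Worst remainder on the $\delta$-ball | Regularity at $P$ |
|---|---|---|
| Matérn, $w=(1+\xi^2)^{-\gamma}$, $1/2<\gamma<1$ | $\asymp\delta^{1/\gamma}$ | Fréchet |
| Laplace, $\gamma=1$ | $\asymp\delta$ | Hadamard, not Fréchet |
| Matérn, $\gamma>1$ | $\asymp\delta^{1/\gamma}$ | Not Hadamard |
| Gaussian | Not $O(\delta^r)$ for any $r>0$ | Not Hölder continuous |

We next allow every kernel on $\mathcal Z$. It need not be stationary or of product form, and it may depend on $P$.

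**Theorem 4** (Integral test). *Let Assumptions 1 and 2 hold. Let $\omega$ be an increasing bijection of $[0,1]$ such that $\omega(\delta)/\delta^2$ is non-increasing. There exist a kernel $k$ and a constant $C$ with*
$$R(Q)\le C\,\omega(\|Q-P\|_k)\quad\text{whenever }\|Q-P\|_k\le1$$
*if and only if*
$$\int_0^1\frac{\delta}{\omega(\delta)}\,d\delta<\infty.$$
*In particular, no bounded kernel gives a quadratic remainder.*

*Proof.* Suppose the integral is finite. Put
$$w(\xi)=\big\{\omega^{-1}\big(1/\max(1,|\xi|)\big)\big\}^2.$$
Integration over level sets gives $\int w=4\int_0^1\delta\,d\delta/\omega(\delta)$, so $w$ is admissible. The two monotonicity conditions give
$$\omega_w(\delta)=\sup_{0<y\le1}\omega(y)\min(1,\delta^2/y^2)=\omega(\delta).$$
Theorem 3(a) now applies.

Conversely, suppose $k$ exists, and put $\lambda_p=\|\mu^p\|_k$. Lemma 3 gives $\sum_p\lambda_p^2<\infty$ and $\omega(\lambda_p)\ge c/p$ for all $p\ge p_0$. Thus $\lambda_p>\delta$ whenever $p_0\le p<c/\omega(\delta)$. Consequently,
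$$\infty>\sum_p\lambda_p^2\ge\int_0^12\delta\,\#\{p:\lambda_p>\delta\}\,d\delta\ge\int_0^12\delta\Big\{\frac c{\omega(\delta)}-p_0-1\Big\}d\delta.\qquad∎$$

## 6 Asymptotics of causal survival embeddings

### 6.1 Linearization under arbitrary designs

**Theorem 5** (Optimal scheme-free remainder). *Under Assumption 1, every design with $\sigma(\mathbb Q)\le s$, where $0<s\le1/2$, satisfies*
$$\mathbb ER(\mathbb Q)\le Cs^2\log(1/s),\qquad \mathbb E\bar R(\mathbb Q)\le Cs^2\log^2(1/s),$$
*with $C$ depending only on $M$. If Assumption 2 also holds, then for every sufficiently small $s$ there is a design with $\sigma(\mathbb Q)\le s$ and*
$$R(\mathbb Q)\ge cs^2\log(1/s)\quad\text{almost surely}.$$

*Proof.* For each $\xi$, the quantity $I_\mu(\xi)$ is the squared MMD of a kernel bounded by $M^2$. Lemma 1 gives $\mathbb EI_{\mathbb Q-P}(\xi)\le(\pi/2)M^2s^2$. Apply Theorem 2 with $K=s^{-2}$.

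For the lower bound, fix an integer $p_0\ge\xi_0$. For a large integer $p_1$, let $\ell=\sum_{p=p_0}^{p_1}1/p$. Set
$$\mathbb Q=P+(p/p_1)^{1/2}\mu^p\quad\text{with probability }\frac1{p\ell},\qquad p_0\le p\le p_1.$$
Lemma 3(a) gives $R(\mathbb Q)\ge c/p_1$. For $|f|\le1$, Lemma 3(c) with the kernel $f(z)f(z')$ gives
$$\mathbb E(\mathbb Qf-Pf)^2=\frac1{p_1\ell}\sum_{p=p_0}^{p_1}(\mu^pf)^2\le\frac C{p_1\log p_1}.$$
Take $p_1=\lceil C_1/\{s^2\log(1/s)\}\rceil$ with $C_1$ sufficiently large. ∎

**Corollary 1** (Dependent observations). *Let Assumption 1 hold. Let $\mathbb Q_n$ be the empirical measure of a strictly stationary sequence with marginal law $P$ and $\sum_i\alpha(i)<\infty$. Then*
$$\mathbb ER(\mathbb Q_n)=O(n^{-1}\log n),\qquad \mathbb E\bar R(\mathbb Q_n)=O(n^{-1}\log^2n),$$
*and $\sqrt n(F_{\mathbb Q_n}-F_P)$ converges weakly in $\mathcal W$ to a centred Gaussian element.*

*Proof.* See Appendix.

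### 6.2 The counterfactual embedding

Let $P$ be the observed law in the control arm. Let $k_x\in\mathcal G$ be the feature map of a covariate kernel with separable RKHS $\mathcal G$. Let $l_t\in\mathcal H$ be the feature map of a time kernel whose RKHS embeds continuously in $H^1[0,1]$. Gaussian and Laplace kernels both qualify. Take $\chi(x)=(1,k_x,k_x\otimes k_x)$ and put
$$\mathcal C_{XX}(F)=\int k_x\otimes k_x\,dF,\qquad \mathcal C_{TX}(F)=\int l_t\otimes k_x\,dF.$$
Both extend to bounded linear maps from $\mathcal W$ to the Hilbert–Schmidt operators, as checked in the Appendix.

Let $\mu_{X^1}$ be the embedding of the treated covariate law, and let $\widehat\mu_{X^1}$ estimate it. The estimator of García-Meixide and Matabuena (2023), written for a general design and the outcome $T\wedge1$, is
$$\widehat\theta_\varepsilon=\mathcal C_{TX}(F_{\mathbb Q_n})\{\mathcal C_{XX}(F_{\mathbb Q_n})+\varepsilon I\}^{-1}\widehat\mu_{X^1}.$$

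We call the problem *well specified* if the following hold:

- $F_P$ is the control law of $(T\wedge1,X)$, and $\mathcal C_{XX}(F_P)$ is injective.
- The density ratio $g$ of treated to control covariates belongs to $\mathcal G$.
- Among controls, $\mathbb E(l_{T\wedge1}\mid X=x)=Vk_x$ for a bounded operator $V:\mathcal G\to\mathcal H$.

The counterfactual embedding is then $\mu_{T\langle0|1\rangle}=V\mu_{X^1}$.

**Corollary 2** (Rate and limit law). *Let Assumption 1 hold in a well-specified problem. Suppose that $\sigma(\mathbb Q_n)=O(s_n)$ and $\|\widehat\mu_{X^1}-\mu_{X^1}\|=O_p(s_n)$, where $s_n\downarrow0$. For $\varepsilon_n=cs_n$ with $c>0$,*
$$\|\widehat\theta_{\varepsilon_n}-\mu_{T\langle0|1\rangle}\|_{\mathcal H}=O_p(s_n).$$
*If also $s_n^{-1}\big(\dot F(\mathbb Q_n-P),\,\widehat\mu_{X^1}-\mu_{X^1}\big)\rightsquigarrow(\mathbb G,\mathbb G_1)$ in $\mathcal W\times\mathcal G$, then*
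$$s_n^{-1}(\widehat\theta_{\varepsilon_n}-\mu_{T\langle0|1\rangle})\rightsquigarrow V\mathbb G_1+\{\mathcal C_{TX}(\mathbb G)-V\mathcal C_{XX}(\mathbb G)\}g-cVg.$$
*The estimator $2\widehat\theta_{\varepsilon_n}-\widehat\theta_{2\varepsilon_n}$ has the same limit without the term $-cVg$.*

*Proof.* See Appendix.

For independent arms of size $n$, each stationary with summable strong mixing coefficients, the sampling hypotheses hold with $s_n=n^{-1/2}$ and a Gaussian limit.

## 7 Discussion

The time kernel has two roles. The kernel that represents the survival distribution may be Gaussian. The kernel that certifies closeness of censored data must be rough, because the Kaplan–Meier weights depend on the local order of events and censorings. In Lemma 3, a Gaussian MMD decreases faster than every power of $1/\xi$, while the restricted mean changes by order $1/\xi$. Worst-case guarantees for compressed or synthetic survival data should take this into account.

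The results have several limits:

- They concern marginal Kaplan–Meier weights on a finite horizon. They do not remove the identification bias that covariate-dependent censoring can cause.
- Corollary 2 proves a root-$n$ rate under well-specification. It does not cover the simulation model in which García-Meixide and Matabuena (2023) observed root-$n$ variability.
- The logarithm in Theorem 5 is optimal over all designs. We do not claim that it is needed for mixing sequences, or that the squared logarithm for $\bar R$ is optimal.
- Theorem 1 assumes compactness and upper semicontinuity. Its extension to arbitrary measurable functionals is left open.

## Appendix: proofs of auxiliary results

### Proof of Lemma 1

By monotone convergence, we may take $\Phi$ finite-dimensional. Let $G$ be a standard Gaussian vector independent of $\mathbb Q$, and put
$$f_G(z)=\|\Phi(z)\|\operatorname{sign}\langle G,\Phi(z)\rangle.$$
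Then $|f_G|\le1$ and $\mathbb E_G\{f_G(z)G\}=\sqrt{2/\pi}\,\Phi(z)$. Bessel's inequality for the coordinates of $G$ gives $(2/\pi)\|\mu\|_k^2\le\mathbb E_G(\mu f_G)^2$. Set $\mu=\mathbb Q-P$ and take expectations. ∎

### Proof of Lemma 2

By (1) and continuity of $m$,
$$S_Q(1)m(1)-m(0)=\int S_Q\,dm-\int m(t)W_Q(t-)\,Q_1(dt).$$
Since $S_Q(1)=W_Q(1)Q(\Delta=2)$ and $m(0)=F_P\phi$, this gives
$$F_Q\phi-F_P\phi=\int_{\Delta=1}W_Q(Y-)\{\phi-m(Y)\}\,dQ+\int W_Qr_Q\,dm+W_Q(1)\int_{\Delta=2}\{\phi-m(1)\}\,dQ.$$
The definition of $m$, together with (1) at $P$, gives
$$r_P\,dm=-\int_{Y\in dt,\ \Delta=1}\{\phi-m(Y)\}\,dP,\qquad \int_{\Delta=2}\{\phi-m(1)\}\,dP=0.$$
We may therefore replace $dQ$ by $d\mu$ and $r_Q$ by $-H$ in the expression for $F_Q\phi-F_P\phi$, keeping $W_Q$ unchanged. By Fubini's theorem, the same expression with $W_P$ in place of $W_Q$ is $\mu\psi_\phi$. Subtraction gives (3). ∎

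### Proof of Lemma 3

(a) Take $Q=P+\epsilon\mu^\xi$ and $\phi(t,x)=t$, so that $F_Q\phi$ is the restricted mean. Here $m(t)-t\ge(1-t)/M$. In the notation of (3) and (9),
$$H=\epsilon(u_0+u_1),\qquad N_\phi=\epsilon(t-m)\,du_1,\qquad U=\epsilon\Big(au_0-\int_0^\cdot u_0\,da\Big).$$
Both $H$ and $U$ are uniformly $O(\epsilon/\xi)$. By (9) and (10), so are $\zeta$ and $Z$. The measure $Q_0$ has a bounded density. Hence $Z=\epsilon au_0+Z_1$, where $Z_1$ and $Z_1'$ are both $O(\epsilon/\xi)$.

Integration by parts shows that $\int Z_1\,dN_\phi=O(\epsilon^2/\xi^2)$. The second term of (3) has the same order, and the third vanishes. Since $u_0u_1'=-\xi^{-1}\beta^2\sin^2(\xi t)+O(\xi^{-2})$ and the coefficients are Lipschitz,
$$R_\phi(Q)=\frac{\epsilon^2}{2\xi}\int a(t)\{m(t)-t\}\beta(t)^2\,dt+O(\epsilon^2/\xi^2).$$
The integral is positive, which proves the first claim.

For each status, $\psi_\phi$ is a Lipschitz function of time alone. Integration by parts and the Riemann–Lebesgue lemma give $\mu^\xi\psi_\phi=o(1/\xi)$. This proves the claim about restricted means.

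(b) Each $u_j'$ is a combination, with bounded coefficients, of $\beta e^{\pm\mathrm i\xi t}$ and $\beta'e^{\pm\mathrm i\xi t}$. Its Fourier transform is bounded in $L^2$, uniformly in $\xi$. On $[-\xi/2,\xi/2]$ it is uniformly $O(\xi^{-q})$ for every $q$. Outside that interval, $w\le w(\xi/2)$. Splitting $\int I_{\mu^\xi}w$ accordingly proves (b).

(c) Let $\Phi$ be the feature map of $k$, and put $\Phi_j(t)=\int\Phi(t,j,x)\,\pi_j(dx)$. The vector $\int\Phi\,d\mu^p$ is a combination, with bounded coefficients, of the $p$th sine and cosine coefficients of $\beta\Phi_j$ and $\beta'\Phi_j$ on $[0,2\pi]$. Bessel's inequality for Hilbert-valued functions proves (c). ∎

### Proof of Corollary 1

We have $\sigma(\mathbb Q_n)^2=O(1/n)$, so Theorem 5 gives the remainder bounds. The linear term is the sample mean of the bounded, centred, $\mathcal W$-valued variables $b\mapsto\psi_{\phi_b}(O_i)$.

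We use the following case of the central limit theorem of Merlevède, Peligrad and Utev (1997). For a bounded, centred, strictly stationary sequence in a separable Hilbert space with summable strong mixing coefficients, the partial sums divided by $\sqrt n$ converge weakly to a centred Gaussian element. Slutsky's lemma completes the proof. ∎

### Proof of Corollary 2

Pairing $\mathcal C_{XX}(F)$ with a Hilbert–Schmidt operator gives $F\phi_b$ with constant $b$. Pairing $\mathcal C_{TX}(F)$ with such an operator $S$ gives $b(t)=(0,S^*l_t,0)$. For an orthonormal basis $(e_i)$ of $\mathcal G$,
$$\|b\|_{H^1}^2=\sum_i\|Se_i\|_{H^1}^2\le C\|S\|_{\rm HS}^2.$$
Both covariance maps are therefore bounded on $\mathcal W$.

Write $\mathcal C=\mathcal C_{XX}(F_P)$ and $\widehat{\mathcal C}=\mathcal C_{XX}(F_{\mathbb Q_n})$. Well-specification gives $\mathcal C_{TX}(F_P)=V\mathcal C$ and $\mu_{X^1}=\mathcal Cg$. Define
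$$E_n=\mathcal C_{TX}(F_{\mathbb Q_n})-V(\widehat{\mathcal C}+\varepsilon_nI),\qquad v_n=\widehat\mu_{X^1}-(\widehat{\mathcal C}+\varepsilon_nI)g.$$
Lemma 1 and Theorem 5 give $\|F_{\mathbb Q_n}-F_P\|_*=O_p(s_n)$. Thus $E_n$ is $O_p(s_n)$ in operator norm, and $v_n=O_p(s_n)$. Direct substitution yields
$$\widehat\theta_{\varepsilon_n}=V\widehat\mu_{X^1}+E_ng+E_n(\widehat{\mathcal C}+\varepsilon_nI)^{-1}v_n.\tag{11}$$
Since $\widehat{\mathcal C}$ is positive semidefinite, the last term is $O_p(s_n^2/\varepsilon_n)$. This proves the rate.

Under the convergence hypothesis, Theorem 5 shows that $v_n/s_n$ converges weakly, so it is tight in $\mathcal G$. The contractions $\Gamma_n=\varepsilon_n(\widehat{\mathcal C}+\varepsilon_nI)^{-1}$ satisfy
$$\|\Gamma_n\mathcal Cy\|\le(\varepsilon_n+\|\widehat{\mathcal C}-\mathcal C\|)\|y\|=o_p(1).$$
The range of $\mathcal C$ is dense. Hence $\Gamma_n\to0$ in probability uniformly on compact sets, and the last term of (11) is $o_p(s_n)$. The first two terms give the stated limit. Applying the same expansion with $2\varepsilon_n$ proves the final assertion. ∎
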